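# A RUZSA–SZEMERÉDI THRESHOLD FOR REUSABLE SAMPLERS IN TWO-STAGE PREFERENTIAL G-OPTIMAL DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-stage preferential design freezes a response sampler at each prompt and afterwards divides the comparison budget among prompts. With locally G-optimal samplers, the largest prediction variance can be of order $d^2$ in feature dimension $d$. We ask whether another frozen sampler does better when it is computed from an entire pool of $m$ prompts but must serve a subpool revealed later. We consider finite pools whose response features affinely span $\mathbb R^d$ at each prompt, with no bound on condition numbers.

The minimax value has a threshold. If $m=O(d)$, one sampler has value $o(d^2)$ on all subpools simultaneously, although $d^{2-o(1)}$ is unavoidable at $m=d$. Already for some $m=d^{1+o(1)}$, the minimax value is $(1-o(1))d^2$, so even the constant of the local rule cannot be improved. The upper bound is a removal theorem for covariance matrices whose diagonal case implies the Ruzsa–Szemerédi theorem.

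Restricted subpools cost far less. One design has value at most $(f+1)d$ after any $f$ prompts are deleted, which is asymptotically optimal for $f=o(\log d)$. When prompts are available independently with known probabilities, the high-probability minimax value is $(1+o(1))\,d\ln d$. At fixed parameter radius and vanishing target error, these values determine Bradley–Terry comparison complexity up to constant factors.

## 1 INTRODUCTION

Preference data are collected by choosing prompts and sampling pairs of responses to them. For linear rewards, G-optimal design scores such a scheme by its largest prediction variance, which is never below the feature dimension $d$. Kim et al. (2026) optimize the sampler at each prompt separately, allocate prompts afterwards, and obtain a quadratic bound. Anonymous (2026) shows that this order is attained on a signed-axis family, where optimizing both stages together gives $d$.

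Joint optimization gives up a useful property of the two-stage protocol. A local sampler stays valid when prompts are filtered, withdrawn or split among tasks, while a joint design is tied to one prompt set. On the signed-axis family, the optimal joint sampler has rank-one covariances, and deleting any single prompt makes its value infinite. This leaves open whether the quadratic cost comes from the particular local rule or from freezing the sampler at all.

We separate these explanations by showing the designer every feature of a pool of $m$ prompts. The designer freezes a sampler, a subpool is revealed, and the prompt allocation is optimized for that subpool. The cost depends on how the subpool is chosen (Table 1).

| Subpool | Minimax value |
|---|---|
| Known in advance | $d$ |
| At most $f=o(\log d)$ prompts deleted | $(1-o(1))(f+1)d$ |
| Independent, with known probabilities | $(1+o(1))\,d\ln d$, with high probability |
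| Arbitrary, $m=\Theta(d)$ | $d^{2-o(1)}$, but $o(d^2)$ |
| Arbitrary, $m\ge d\exp(4\sqrt{\ln d\ln\ln d})$ | $(1-o(1))d^2$ |

Table 1: **The cost of reusing a sampler.** Values are worst-case over finite instances with full affine span at each prompt, as $d\to\infty$. The first three rows allow any pool size.

Under the assumptions of Table 1, we prove four results.

(1) **Threshold for arbitrary subpools.** The minimax value divided by $d^2$ tends to zero for pools of linear size. It tends to one for slightly larger pools, through a family with very large condition numbers.

(2) **Matrix removal theorem.** The subquadratic bound holds for noncommuting covariances at arbitrary scales. It extends the induced matching theorem of Ruzsa & Szemerédi (1978) to a rank statement.

(3) **Sharp constants for restricted subpools.** We prove a deletion-tolerant Kiefer–Wolfowitz bound of $(f+1)d$ and determine the cost of independent availability. Dependence among prompts adds a term proportional to the divergence from independence.

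(4) **Statistical consequence.** On each fixed instance, the design value determines the small-error Bradley–Terry comparison complexity up to radius-dependent factors, even with adaptive prompt selection.

Section 2 reviews earlier work. Section 3 defines the objective and treats restricted subpools, and Section 4 proves the threshold. Section 5 turns to comparisons, and Section 6 lists what remains open. Complete proofs are in the appendices.

## 2 RELATED WORK

Reuse connects optimal design with the extremal combinatorics of objects that must work on every subset of their input.

**Optimal experimental design.** Kiefer & Wolfowitz (1960) established the value $d$ for a fixed set of vectors. Determinant maximization also balances weights within groups of vectors, as in hypergraph sparsification (Kapralov et al., 2021). Our bound with no deletions is a centered form of these facts. Designs for randomly failing trials are studied by Imhof et al. (2002). In our problem, a missing prompt removes its prediction targets together with its experiments.

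**Design across contexts.** Ruan et al. (2021), Zanette et al. (2021) and Zhang et al. (2021) construct exploration policies whose uncertainty is small on average over a context distribution. We control every response of a realized subpool. Rules that know nothing about the other contexts can lose a factor near $d$ (Indyk et al., 2020; Zhang et al., 2021). Our quadratic lower bounds hold against a designer who knows a pool of near-linear size completely.

**Induced matchings.** A graph on $m$ vertices that splits into $O(m)$ induced matchings has $o(m^2)$ edges (Ruzsa & Szemerédi, 1978), yet the sets of Behrend (1946) give examples with $m^{2-o(1)}$ edges. Such graphs govern matching covers (Goel et al., 2012) and combinatorial caching schemes (Shangguan et al., 2018). Our lower bound for arbitrary subpools uses Behrend's convexity idea, with quadratic exponents like those in the tensor degenerations of Strassen (1987). Our deletion example has the subset structure of Maddah-Ali & Niesen (2014).

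**Two-stage preferential design.** The closest work is Anonymous (2026), which analyzes exact and approximate local G-optima on a fixed prompt set. We borrow its signed-axis features and its two-point testing argument.

**The remaining gap.** These results neither exclude a better reusable sampler nor construct one. The graph theorem does not apply to general features, because covariances need not share an eigenbasis. We replace coordinates by a truncated scatter matrix. For fixed matrices, its defining equation is of the type used in robust covariance estimation (Kent & Tyler, 1991).

## 3 REUSE ON RESTRICTED SUBPOOLS

### 3.1 Setup and the reuse objective

An instance consists of finite sets $\mathcal X$ and $\mathcal A$ and a map $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$. Throughout, the vectors $\phi(x,\cdot)$ affinely span $\mathbb R^d$ for every prompt $x$. A sampler $\pi=(\pi_x)_{x\in\mathcal X}$ determines

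$$y_{x,a}:=\phi(x,a)-\mathbb E_{b\sim\pi_x}\phi(x,b),\qquad \Sigma_x:=\mathbb E_{a\sim\pi_x}\,y_{x,a}y_{x,a}^\top .$$

Its two-stage value on a subpool $S\subseteq\mathcal X$ is

$$Q(S,\pi):=\inf_{\mu\in\Delta(S)}\ \max_{x\in S,\,a\in\mathcal A}\ y_{x,a}^\top V_\mu^{-1}y_{x,a},\qquad V_\mu:=\sum_{x\in S}\mu(x)\Sigma_x .$$

Singular mixtures have value $+\infty$, and $Q(\varnothing,\pi):=0$. For nonempty $S$, averaging over the design gives $Q(S,\pi)\ge d$. For weights $\omega_x\ge0$,

$$y_{x,a}y_{x,a}^\top\preceq\sum_{x'\in S}\omega_{x'}\Sigma_{x'}\ \text{ for all }x\in S,\ a\in\mathcal A\quad\Longrightarrow\quad Q(S,\pi)\le\sum_{x\in S}\omega_x. \tag{1}$$

The minimax value of reuse is

$$U(d,m):=\sup_{\phi:\,|\mathcal X|\le m}\ \inf_\pi\ \max_{S\subseteq\mathcal X}Q(S,\pi).$$

The locally G-optimal sampler $\pi^{\rm loc}$ satisfies $y_{x,a}y_{x,a}^\top\preceq d\Sigma_x$, and a determinant-maximizing mixture satisfies $\Sigma_x\preceq dV_\mu$. This gives the known bound (Kim et al., 2026; Anonymous, 2026, Proposition 19)

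$$U(d,m)\le d\min\{d,m\}. \tag{2}$$

Our lower bounds rest on directions that only one prompt of the subpool can measure well.

**Lemma 1.** *Let $x_1,\dots,x_r\in S$ be distinct. Suppose that vectors $u_i$ and responses $a_i^\pm$ satisfy $u_i^\top\phi(x_i,a_i^\pm)=\pm1$, while $|u_i^\top\phi(x,a)|\le\rho$ for every other $(x,a)\in S\times\mathcal A$. With $P:=\sum_i\pi_{x_i}(\{a_i^+,a_i^-\})$,*

$$Q(S,\pi)\ge\frac{r^2}{P+r^2\rho^2}.$$

*Proof sketch.* Under any allocation, one of the $r$ signed pairs has joint mass at most $P/r^2$ (Appendix A).

A *signed-axis instance* has responses $\pm c_{xj}e_j$ for $j\in[d]$, with $0<c_{xj}\le1$. Axis $j$ is *private* to $x$ in $S$ if $c_{x'j}\le\rho c_{xj}$ for all other $x'\in S$. Lemma 1 applies to private axes with $u=e_j/c_{xj}$.

### 3.2 Exact cost of deletions

**Theorem 2.** *For every instance and integer $f\ge0$, there are a sampler $\pi$ and an allocation $\mu\in\Delta(\mathcal X)$ such that*

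$$\boxed{\,y_{x,a}y_{x,a}^\top\preceq(f+1)\,d\sum_{x'\notin D}\mu(x')\Sigma_{x'}\,}$$

*whenever $|D|\le f$, $x\notin D$ and $a\in\mathcal A$. Hence $Q(\mathcal X\setminus D,\pi)\le(f+1)d$. If $f=o(\log d)$, there are instances on which every sampler has $Q(\mathcal X\setminus D,\pi)\ge(1-o(1))(f+1)d$ for some $D$ of size $f$.*

*Proof sketch.* We take an equilibrium of a game between the samplers, the allocator and a tester who searches for a violated inequality. A trace inequality charges each test once to its own prompt and once to each deleted prompt, giving the factor $f+1$. In the lower bound, each informative axis is shared by $f+1$ prompts (Appendix B).

The allocation need not be recomputed after the deletion. The case $f=0$ shows that joint design has value exactly $d$ on every instance.

### 3.3 Independent subpools

A random subpool may omit most prompts, so no prompt should be indispensable to the others. We enforce this with the parallel sum (Anderson & Duffin, 1969). For $B\succ0$ and $C\succeq0$, set

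$$C:B\ :=\ B-B(B+C)^{-1}B=B(B+C)^{-1}C .$$

This matrix is positive semidefinite and lies below both $B$ and $C$, so it truncates $C$ at $B$.

**Lemma 3.** *Let $X$ be a random prompt and let $0<\varepsilon<1$. There are a matrix $B\succ0$, a sampler and weights $\omega_x\in[0,d]$ such that the matrices $C_x:=\omega_x\Sigma_x$ satisfy*

$$y_{x,a}y_{x,a}^\top\preceq B+C_x\ \text{ for all }x,a,\qquad \mathbb E[C_X:B]=\varepsilon B,\qquad \mathbb E\,\omega_X=\varepsilon d. \tag{3}$$

*Likewise, for a finitely supported random matrix $Y\succ0$, there is $N\succ0$ with $\mathbb E[Y:N]=\varepsilon N$ and $\mathbb E\operatorname{tr}(Y(N+Y)^{-1})=\varepsilon d$.*

*Proof sketch.* Each prompt maximizes $\log\det(B+\omega_x\Sigma_x)-\omega_x$. The matrix $B$ minimizes the mean of these optima minus $(1-\varepsilon)\log\det B$, and (3) collects the first-order conditions (Appendix C).

Each prompt thus covers its own excess over a common matrix $B$, while many prompts share the work of covering $B$.

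**Theorem 4.** *Let each prompt $x$ belong to $S$ independently with known probability $p_x$. For every instance and every $L>2$, some sampler satisfies*

$$\Pr\big[Q(S,\pi)>(L+s)d\big]\le2dL^2e^{-L}+e^{-s^2/(2L+s)}\qquad\text{for all }s>0. \tag{4}$$

*In particular, some sampler has, with probability $1-o(1)$,*

$$\boxed{\,Q(S,\pi)\le(1+o(1))\,d\ln d.\,}$$

*Conversely, there are instances with $2^d$ prompts, and probabilities $p_x$, on which every sampler has $Q(S,\pi)\ge(1-o(1))\,d\ln d$ with probability $1-o(1)$.*

*Proof sketch.* The truncated matrices in (3) are bounded by $B$, so matrix concentration shows that the available prompts cover $B$. In the lower bound, each axis has slightly fewer than $\ln d$ available owners on average. Every available prompt then has a private axis that its sampler could not predict (Appendix C).

**Corollary 5.** *Let $d\ge2$, and let $S$ have a known law whose Kullback–Leibler divergence from some product law is at most $h$. Then some sampler has $Q(S,\pi)=O(d(h+\ln d))$ with probability at least $0.9$. For $2\le h\le d$, there are such instances and laws on which every sampler has $Q(S,\pi)\ge dh\,e^{-O(\sqrt{\ln h})}$ with probability at least $1/2$.*

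*Proof sketch.* The upper bound is a change of measure in (4). The lower bound uses the family of Section 4.1 (Appendix D).

## 4 REUSE ON ALL SUBPOOLS

Independence makes it unlikely that many prompts acquire unexpected private directions together. An adversarial subpool can arrange this for all of its prompts.

### 4.1 A paraboloid family

Label the prompts by lattice points $(v,t)\in\mathbb Z^k\times\mathbb Z$ in a box, and the axes by slopes $g\in\mathbb Z^k$. Give prompt $(v,t)$ a scale proportional to $\rho^{\,t-2v^\top g}$ on each axis of slope $g$. On a translate of the paraboloid $t=\|v\|^2$, that axis is private to the point where the gradient is $2g$.

**Theorem 6.** *For $d,m\ge2$ and $\ell:=\min\{d,m\}$, we have $U(d,m)\ge d\ell\,e^{-O(\sqrt{\ln\ell})}$. If $m\ge d\exp(4\sqrt{\ln d\ln\ln d})$, then as $d\to\infty$,*

$$\boxed{\,U(d,m)=(1-o(1))\,d^2.\,}$$

*Proof sketch.* A point away from the boundary of the box occurs with every slope in exactly one translate. Its sampler therefore cannot favor the axis that will become private. Averaging Lemma 1 over translates gives both bounds (Appendix D).

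Each of these subpools has value $d$ under a sampler designed for it. The whole gap comes from freezing the sampler first.

### 4.2 A removal theorem for covariances

The paraboloid family needs more than linearly many prompts to reach quadratic order. The same is true of every family.

**Theorem 7.** *For every $\varepsilon\in(0,1)$ there is a constant $K_\varepsilon$ such that, for all $d$ and $m$,*

$$\boxed{\,U(d,m)\le64\,\varepsilon\,d(d+m)+K_\varepsilon d.\,}$$

*Hence $U(d,m)=o(d^2)$ when $m=O(d)$. Quantitatively, $U(d,m)=O\big(d(d+m)(\log^*d)^{-1/9}\big)$, where $\log^*$ is the iterated logarithm.*

*Proof sketch.* By duality, a poorly covered subpool has a test matrix that sees some of its responses but little of its covariances. By minimax, it suffices to defeat a distribution of tests. We apply the regularity lemma to the membership graph between prompts and tests. Lemma 3 then gives a matrix $B_j$ for each class of prompts and a matrix $N_l$ for each class of tests.

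On a dense regular pair, Grothendieck's inequality shows that $\operatorname{tr}(B_jN_l)$ is already paid for by the sampled covariances. The remaining pairs and the truncation errors cost $O(\varepsilon d(d+m))+O_\varepsilon(d)$ (Appendix E).

### 4.3 Consequences of the removal theorem

**Corollary 8.** *Let $E\subseteq[m]\times[m]$ be a bipartite graph. Suppose that vectors $u_e,v_e\in\mathbb R^d$, indexed by $e\in E$, satisfy $u_e^\top v_e=1$ and*

$$u_{(x,t)}^\top v_{(x',t')}=0\quad\text{for distinct edges }(x,t),(x',t')\text{ with }(x',t)\in E .$$

*Then $|E|\le m\sqrt{U(d,m)}$. In particular, $d=O(m)$ forces $|E|=o(m^2)$.*

*Proof sketch.* Treat left vertices as prompts and neighborhoods of right vertices as subpools, and sum Lemma 1 over the subpools (Appendix E).

If $E$ splits into $d$ induced matchings, the hypothesis holds with $u_e=v_e$ equal to the standard basis vector indexing the matching that contains $e$. Theorem 7 therefore implies the Ruzsa–Szemerédi theorem, and with it Roth's theorem on three-term progressions. In the other direction, the graphs built from Behrend's sets give $U(d,d)\ge d^{2-o(1)}$ using only two feature scales.

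## 5 COMPARISON COMPLEXITY FOR BRADLEY–TERRY SCORE ESTIMATION

Fix an instance with $\|\phi(x,a)\|_2\le1$, a sampler $\pi$ and a nonempty subpool $S$ with $Q(S,\pi)<\infty$. In each of $n$ steps, the learner selects $x\in S$, possibly adaptively. It observes independent responses $a,b\sim\pi_x$ and a Bernoulli label with mean $\sigma(\theta^\top[\phi(x,a)-\phi(x,b)])$, where $\sigma$ is the logistic function. Define

$$\mathcal R_n:=\inf\ \sup_{\|\theta\|_2\le R}\ \max_{x\in S,\,a\in\mathcal A}\ \mathbb E_\theta\big[(y_{x,a}^\top(\widehat\theta-\theta))^2\big],$$

with the infimum over selection rules and estimators. Let $m_R:=\sigma(2R)(1-\sigma(2R))$.

**Theorem 9.** *For every $R>0$,*

$$\boxed{\,\frac3{128}\,Q(S,\pi)\le\liminf_{n\to\infty}n\mathcal R_n\le\limsup_{n\to\infty}n\mathcal R_n\le\frac{Q(S,\pi)}{2m_R}.\,}$$

*Proof sketch.* The lower bound is a two-point test along a poorly covered direction. The upper bound applies least squares to empirical log-odds (Appendix F).

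Each entry of Table 1, divided by the target mean-squared error, is therefore a comparison complexity up to factors depending on $R$. How small the error must be depends on the instance.

## 6 CONCLUSION

On pools only slightly larger than the dimension, local G-optimality is asymptotically minimax among all samplers that must serve every subpool. On pools of linear size it is not, although at $m=d$ the possible saving is subpolynomial. Large savings require restrictions on the subpool: $f$ deletions cost at most a factor $f+1$, and independent availability costs a factor $\ln d$.

We do not determine the exact order of $U(d,d)$. The saving in Theorem 7 is far too slow to matter in practice, and it is weaker than the bound of Fox (2011) for graphs. By Corollary 8, any improvement transfers to the induced matching problem. We also leave open the location of the threshold under polynomially bounded condition numbers, and we make no claim about computing the samplers efficiently.

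## A CENTERING AND PRIVATE DIRECTIONS

Write $\langle A,B\rangle:=\operatorname{tr}(AB)$, and let $\Sigma_x(q)$ be the covariance at $x$ under a response distribution $q$. For $w\in\mathbb R_+^{\mathcal A}$ of total mass $|w|$, set $C_x(w):=|w|\Sigma_x(w/|w|)$, with $C_x(0):=0$. This map is continuous and positively homogeneous. It is concave in the semidefinite order because

$$u^\top C_x(w)u=\min_{c\in\mathbb R}\sum_aw_a(u^\top\phi(x,a)-c)^2 .$$

If $y_a$ denotes the feature centered under $q$, then

$$\Sigma_x((1-t)q+t\delta_a)=(1-t)\Sigma_x(q)+t(1-t)y_ay_a^\top . \tag{5}$$

Differentiating at $t=0$ shows that

$$q\text{ maximizes }\langle Y,\Sigma_x(q)\rangle\quad\Longrightarrow\quad y_a^\top Yy_a\le\langle Y,\Sigma_x(q)\rangle\ \text{ for all }a. \tag{6}$$

*Proof of Lemma 1.* Fix $\mu$ with $V_\mu\succ0$, and let $p_i:=\pi_{x_i}(\{a_i^+,a_i^-\})$. A variance is at most a second moment, so $u_i^\top V_\mu u_i\le\mu(x_i)p_i+\rho^2$. Cauchy–Schwarz gives $\sum_i\sqrt{\mu(x_i)p_i}\le\sqrt P$, so some $i$ has $\mu(x_i)p_i\le P/r^2$.

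The centered features of $a_i^\pm$ have inner products with $u_i$ that differ by $2$. One of them, $y$, has $|u_i^\top y|\ge1$. Hence

$$y^\top V_\mu^{-1}y\ge\frac{(u_i^\top y)^2}{u_i^\top V_\mu u_i}\ge\frac1{P/r^2+\rho^2}.\qquad\square$$

## B DESIGNS THAT TOLERATE DELETIONS

*Proof of Theorem 2, upper bound.* Let $i$ range over triples $(D_i,x_i,a_i)$ with $|D_i|\le f$ and $x_i\notin D_i$, and write $y_i:=y_{x_i,a_i}$. A tester chooses matrices $Y_i\succeq0$ of total trace one. Set $Y^{(x)}:=\sum_{i:\,x\notin D_i}Y_i$, and consider the following game.

- Prompt $x$ chooses $\pi_x$ to maximize $v_x:=\langle Y^{(x)},\Sigma_x\rangle$.
- The allocator chooses $\mu\in\Delta(\mathcal X)$ to maximize $\sum_x\mu(x)v_x$.
- The tester maximizes

$$\sum_i\Big\langle Y_i,\ y_iy_i^\top-(f+1)d\sum_{x\notin D_i}\mu(x)\Sigma_x\Big\rangle=\sum_iy_i^\top Y_iy_i-(f+1)d\sum_x\mu(x)v_x. \tag{7}$$

The strategy sets are compact and convex. Each payoff is continuous, and concave in its player's strategy. Such a game has a pure equilibrium (Rosen, 1965). At an equilibrium, $\sum_x\mu(x)v_x=v:=\max_xv_x$, and (6) gives $y_{x,a}^\top Y^{(x)}y_{x,a}\le v$.

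For $\eta>0$, put

$$A_x:=\sum_{i:\,x_i=x}Y_i,\qquad Z_x:=Y^{(x)}+\eta I,\qquad Z:=\sum_iY_i+\eta I .$$

Then $A_x\preceq Z_x\preceq Z$, so

$$\langle A_x,Z_x^{-1}-Z^{-1}\rangle\le\langle Z_x,Z_x^{-1}-Z^{-1}\rangle=\langle Z-Z_x,Z^{-1}\rangle .$$

Moreover, $\sum_x(A_x+Z-Z_x)=\sum_i(1+|D_i|)Y_i\preceq(f+1)Z$. Summing over $x$ yields

$$\sum_x\langle A_x,Z_x^{-1}\rangle\le(f+1)d. \tag{8}$$

For $d=1$, this is a case of the feedback-graph inequality of Alon et al. (2013).

Since $y_{x,a}y_{x,a}^\top\preceq(v+O(\eta))Z_x^{-1}$, letting $\eta\to0$ in (8) gives $\sum_iy_i^\top Y_iy_i\le(f+1)dv$. The tester's best payoff (7) is thus nonpositive. Every matrix paired with a $Y_i$ in (7) is therefore negative semidefinite, as claimed. The bound on $Q$ follows from (1). $\square$

*Proof of Theorem 2, lower bound.* Take $m=\lambda(f+1)$ prompts, with an integer $\lambda\to\infty$ so slowly that $\binom m{f+1}\le(e\lambda)^{f+1}\le\sqrt d$. Assign $b:=\lfloor d/\binom m{f+1}\rfloor$ axes to each set of $f+1$ prompts. These axes have scale $1$ at those prompts, and all other scales are $\rho=1/d$.

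Choose a uniformly random set $D$ of size $f$. For each $x\notin D$, choose a uniformly random axis assigned to $D\cup\{x\}$. It is private to $x$ in $\mathcal X\setminus D$. Given $x\notin D$, it is uniform among the $b\binom{m-1}f$ unit-scale axes of $x$. With $r=m-f$, some outcome therefore has

$$\frac P{r^2}\le\Big[(m-f)\,b\tbinom{m-1}f\Big]^{-1}=\Big[\big(1-\tfrac fm\big)(f+1)\,b\tbinom m{f+1}\Big]^{-1}=\frac{1+o(1)}{(f+1)d}.$$

Lemma 1 completes the proof. $\square$

## C TRUNCATED SCATTER AND INDEPENDENT SUBPOOLS

*Proof of Lemma 3.* For $B\succ0$, define

$$g_x(B):=\max_{w\ge0}\ \{\log\det(B+C_x(w))-|w|\}.$$

The maximum is attained because the first term grows logarithmically in $|w|$. Write a maximizer as $\omega_x\pi_x$, with matrix $C_x$.

If $\omega_x>0$, stationarity in $\omega_x$ gives $\langle(B+C_x)^{-1},\Sigma_x\rangle=1$. Optimality along (5) then gives $y_{x,a}^\top(B+C_x)^{-1}y_{x,a}\le1$. If $\omega_x=0$, then $\langle B^{-1},\Sigma_x(q)\rangle\le1$ for all $q$. We let $\pi_x$ maximize this quantity and apply (6). In both cases,

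$$y_{x,a}y_{x,a}^\top\preceq B+C_x,\qquad \omega_x=\operatorname{tr}(C_x(B+C_x)^{-1})=\langle B^{-1},C_x:B\rangle\le d .$$

All maximizers share the same $C_x$, by concavity of $C_x(\cdot)$ and strict concavity of $\log\det$. They lie in the compact set $\{|w|\le d\}$. Danskin's theorem therefore gives $\nabla g_x(B)=(B+C_x)^{-1}$.

Let $\Psi(B):=\mathbb E\,g_X(B)-(1-\varepsilon)\log\det B$. The uniform samplers have covariance at least $cI$ for some $c>0$. In terms of the eigenvalues $\lambda_i$ of $B$,

$$\Psi(B)\ge\sum_i\big[\log(\lambda_i+c)-(1-\varepsilon)\log\lambda_i\big]-1 .$$

Each summand is bounded below and diverges as $\lambda_i\to0$ or $\lambda_i\to\infty$. So $\Psi$ has a positive definite minimizer, at which $\mathbb E(B+C_X)^{-1}=(1-\varepsilon)B^{-1}$. This says $\mathbb E[C_X:B]=\varepsilon B$. Pairing with $B^{-1}$ gives $\mathbb E\,\omega_X=\varepsilon d$.

The second assertion follows in the same way by minimizing $\mathbb E\log\det(N+Y)-(1-\varepsilon)\log\det N$. $\square$

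*Proof of Theorem 4, upper bound.* If $\sum_xp_x\le L$, use $\pi^{\rm loc}$ and $\omega_x=d$. The hypothesis of (1) then always holds.

Otherwise apply Lemma 3 with $\Pr[X=x]\propto p_x$ and $\varepsilon=L/\sum_xp_x$. The matrices $\mathbf 1\{x\in S\}B^{-1/2}(C_x:B)B^{-1/2}$ are independent, lie between $0$ and $I$, and have means summing to $LI$. For such matrices and $0<t<L$, the smallest eigenvalue of the sum is at most $t$ with probability at most $de^{t-L}(L/t)^t$ (Tropp, 2012).

Take $t=2$. Outside an event of probability $2dL^2e^{-L}$, we have $\sum_{x\in S}C_x:B\succeq2B$. Removing one term leaves at least $B$, so for every $x\in S$,

$$\sum_{x'\in S}C_{x'}\succeq B+C_x\succeq y_{x,a}y_{x,a}^\top .$$

Thus (1) applies here too.

In both cases, $\sum_{x\in S}\omega_x/d$ is a sum of independent $[0,1]$ variables with mean at most $L$. The scalar Chernoff bound gives (4). Finally, choose $L=\ln d+3\ln\ln d$ and $s=L^{2/3}$. $\square$

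*Proof of Theorem 4, lower bound.* The prompts are the subsets $x\subseteq[d]$, with scale $1$ on axes in $x$ and $\rho=1/d$ elsewhere. Fix $\gamma\in(0,1)$ and set $p:=(1-\gamma)/\ln d$. Draw $r\sim\operatorname{Poisson}(\ln^2d)$ independent subsets, each containing every axis independently with probability $p$. Let $S$ be the set of values drawn. By Poisson splitting, the events $\{x\in S\}$ are independent.

With probability $1-o(1)$, we have $r=(1+o(1))\ln^2d$ and every draw has size $(1+o(1))pd$. Fix a sampler. Call $j\in x$ *light* if $\pi_x$ gives its two signs total mass at most $(1+\gamma)/|x|$. At least $\gamma|x|/(1+\gamma)$ axes of $x$ are light.

Condition on a typical $r$ and on one draw $x$ of typical size. Its light axes are missed by all other draws independently, each with probability $(1-p)^{r-1}=d^{-1+\gamma+o(1)}$. So $x$ has a private light axis except with probability $\exp(-d^{\gamma-o(1)})$.

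By a union bound, all draws have such an axis with probability $1-o(1)$, and they are then distinct. Lemma 1 with $P\le(1+\gamma+o(1))r/(pd)$ gives

$$Q(S,\pi)\ge(1-o(1))\,\frac{1-\gamma}{1+\gamma}\,d\ln d .$$

The estimates are uniform in $\pi$, and we let $\gamma\to0$ slowly. $\square$

## D THE PARABOLOID FAMILY

*Proof of Theorem 6.* Fix positive integers $k,M,\lambda$ with $M^k\le d$, and $\rho\in(0,1)$. The prompts are the points

$$(v,t)\in[(\lambda+1)M]^k\times[(\lambda+1)kM^2],$$

so their number is $m_0=(\lambda+1)^{k+1}kM^{k+2}$. Assign $b:=\lfloor d/M^k\rfloor$ axes to each slope $g\in[M]^k$. On these axes, prompt $(v,t)$ has scale

$$\rho^{\,t_*+t-2v^\top g}\le1,\qquad t_*:=2(\lambda+1)kM^2 .$$

Unassigned axes have scale $1$.

Choose $(v_0,t_0)$ uniformly from $[\lambda M]^k\times[\lambda kM^2]$, a set of size $m_1=\lambda^{k+1}kM^{k+2}$. Let $S$ consist of the $M^k$ prompts

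$$x_g:=(v_0+g,\ t_0+\|g\|^2).$$

The exponent of $x_{g'}$ on an axis of slope $g$ is

$$\big(t_*+t_0-2v_0^\top g-\|g\|^2\big)+\|g'-g\|^2 .$$

Every axis of slope $g$ is therefore private to $x_g$. Select one uniformly at random for each $g$.

A prompt and a slope determine the translate. Each prompt–axis pair is thus selected with probability at most $1/(bm_1)$. Each prompt has total mass one, so every sampler satisfies

$$\mathbb E\,P\le\frac{m_0}{bm_1}=\frac{(1+1/\lambda)^{k+1}}b . \tag{9}$$

Applying Lemma 1 and letting $\rho\to0$ gives

$$U(d,m_0)\ge bM^{2k}(1+1/\lambda)^{-(k+1)}. \tag{10}$$

For the first claim we may assume that $\ell$ is large, since $U\ge d$. Take

$$\lambda=1,\qquad k=\lceil\sqrt{\ln\ell}\,\rceil,\qquad M=\big\lfloor(\ell/(k2^{k+1}))^{1/(k+2)}\big\rfloor .$$

Then $m_0\le\ell$, $M^k\ge\ell e^{-O(\sqrt{\ln\ell})}$ and $bM^k\ge d/2$. The claim follows from (10).

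For the second claim, take

$$k=\big\lceil\sqrt{\ln d/\ln\ln d}\,\big\rceil,\qquad M=\lfloor d^{1/k}\rfloor,\qquad\lambda=k^2 .$$

Then $M^k\ge d(1-kd^{-1/k})=(1-o(1))d$ and $(1+1/\lambda)^{k+1}\to1$. Also,

$$\ln(m_0/d)\le\frac{2\ln d}k+(k+1)\ln(k^2+1)+\ln k\le(3+o(1))\sqrt{\ln d\ln\ln d}.$$

Now (10) and (2) give the claim. $\square$

*Proof of Corollary 5.* Apply (4) to the product law, with $s=L$ a large constant multiple of $h+\ln d$. The event $\{Q>2Ld\}$ has product probability at most $e^{-L/4}$. By data processing for the divergence, its true probability is at most $4(h+\ln2)/L\le0.1$.

For the lower bound, use the first parameter choice above with $\ell=\lfloor h\rfloor$ and sufficiently small $\rho$. Every law on subsets of at most $h$ prompts has divergence at most $h\ln2$ from the uniform law. By Markov's inequality, $P$ is at most twice the bound (9) with probability at least $1/2$. Lemma 1 gives the result. $\square$

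## E PROOF OF THE REMOVAL THEOREM

Fix an instance with $m$ prompts. Let $\mathcal Z_x$ be the set of half-differences $(\phi(x,a)-\phi(x,b))/2$, which does not depend on the sampler. Each $z\in\mathcal Z_x$ is the average of $y_{x,a}$ and $-y_{x,b}$, and each $y_{x,a}$ is an average of vectors $2z$. By convexity of $y\mapsto yy^\top$, for any sampler:

- if $y_{x,a}y_{x,a}^\top\preceq A$ for all $a$, then $zz^\top\preceq A$ on $\mathcal Z_x$;
- if $zz^\top\preceq A$ on $\mathcal Z_x$, then $y_{x,a}y_{x,a}^\top\preceq4A$ for all $a$.

In particular, $zz^\top\preceq J_x:=d\,\Sigma_x(\pi_x^{\rm loc})$ on $\mathcal Z_x$.

### E.1 Reduction to a distribution of tests

Let $\mathcal W$ be the compact convex set of families $w=(w_x)_{x\in\mathcal X}$ with $w_x\in\mathbb R_+^{\mathcal A}$ and $\sum_x|w_x|\le4\varepsilon dm$. For nonempty $S$, the cost of completing $w$ by local designs is

$$F(S,w):=\min\Big\{d\sum_{x\in S}t_x:\ t\ge0,\ \ \sum_{x\in S}\big(C_x(w_x)+t_xJ_x\big)\succeq zz^\top\ \text{ for all }z\in\bigcup_{x\in S}\mathcal Z_x\Big\}.$$

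Given $w$, let $\pi_x$ be the equal mixture of $w_x/|w_x|$ and $\pi_x^{\rm loc}$, or $\pi_x^{\rm loc}$ itself if $w_x=0$. Concavity gives $2(|w_x|+dt_x)\Sigma_x\succeq C_x(w_x)+t_xJ_x$. By (1), this one sampler satisfies

$$Q(S,\pi)\le8\big(4\varepsilon dm+F(S,w)\big)\qquad\text{for every nonempty }S. \tag{11}$$

A *test* $T$ consists of a nonempty subpool $S_T$ and finitely many triples $(x_i,z_i,u_i)$, with $x_i\in S_T$, $z_i\in\mathcal Z_{x_i}$ and $u_i\in\mathbb R^d$, such that

$$Y_T:=\sum_iu_iu_i^\top\succ0,\qquad\langle Y_T,J_x\rangle\le d\ \text{ for all }x\in S_T. \tag{12}$$

Define

$$\operatorname{gain}(T):=\sum_i(u_i^\top z_i)^2,\qquad\operatorname{pen}(T,w):=\sum_{x\in S_T}\langle Y_T,C_x(w_x)\rangle .$$

The program for $F$ is strictly feasible at $t\equiv2$, so semidefinite duality applies. Decomposing each multiplier into rank-one matrices gives

$$\max_SF(S,w)=\sup_T\ [\operatorname{gain}(T)-\operatorname{pen}(T,w)].$$

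Requiring $Y_T\succ0$ does not change the supremum, since we may shrink a test slightly and add short basis vectors with $z=0$.

Each function $w\mapsto\operatorname{gain}(T)-\operatorname{pen}(T,w)$ is continuous and convex. We use the minimax theorem in the following form (Fan, 1953). If every finite convex combination of such functions is at most $c$ somewhere on $\mathcal W$, then all of them are at most $c$ at a common point. It therefore suffices to prove the next lemma.

**Lemma 10.** *There is a constant $\kappa$, bounded by a tower of twos of height $O(\varepsilon^{-9})$, such that every finitely supported distribution of tests admits $w'\in\mathcal W$ with*

$$\mathbb E[\operatorname{gain}(T)-\operatorname{pen}(T,w')]\le2\varepsilon d^2+4\varepsilon dm+4\kappa\varepsilon^{-3}d .$$

### E.2 Proof of Lemma 10

**Step 1: a regular partition.** Let $X$ be a uniform prompt independent of $T$. Set $G:=\mathbf 1\{X\in S_T\}$ and $\delta:=\varepsilon^3/16$. Given partitions $(\mathcal X_j)$ of the prompts and $(\mathcal T_l)$ of the tests in the support, let $\mathbb E_{jl}$ denote expectation conditional on $\mathcal X_j\times\mathcal T_l$, and let $p_{jl}:=\mathbb E_{jl}G$. The pair $(j,l)$ is *regular* if

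$$\big|\mathbb E_{jl}\big[(G-p_{jl})\mathbf 1\{X\in\mathcal X',\,T\in\mathcal T'\}\big]\big|\le\delta\qquad\text{for all sets }\mathcal X',\mathcal T'.$$

We use the energy argument of Szemerédi (1978), starting from the trivial partitions. While the irregular pairs have total probability above $\delta$, refine both partitions by one witness from each such pair. The mean square of the conditional expectation of $G$ then rises by at least $\delta^3$. A bound $k$ on the number of parts per side becomes $k2^k$. After at most $\delta^{-3}$ steps, irregular pairs have probability at most $\delta$, and each side has at most $\kappa$ parts.

Call $(j,l)$ *good* if it is regular, $p_{jl}\ge\varepsilon$ and $|\mathcal X_j|\ge2\varepsilon^{-3}$. The expected number of prompts $x\in S_T$ for which $(x,T)$ lies outside the good pairs is at most

$$\delta m+\varepsilon m+2\kappa\varepsilon^{-3}\le2\varepsilon m+2\kappa\varepsilon^{-3}. \tag{13}$$

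**Step 2: scatter matrices on both sides.** Apply Lemma 3 to the uniform law on each $\mathcal X_j$. This gives $B_j$, weights $w_x=\omega_x\pi_x$ and matrices $C_x=C_x(w_x)$, with

$$zz^\top\preceq B_j+C_x\qquad\text{for }x\in\mathcal X_j,\ z\in\mathcal Z_x. \tag{14}$$

Since $\sum_x|w_x|=\varepsilon dm$, the family $w':=4w$ lies in $\mathcal W$. Apply the second part of Lemma 3 to $Y_T$, conditionally on each $\mathcal T_l$, to obtain $N_l$.

**Step 3: good pairs.** We claim that every good pair satisfies

$$\langle N_l,B_j\rangle\le\mathbb E\Big[\sum_{x\in S_T\cap\mathcal X_j}\langle Y_T,C_x\rangle\ \Big|\ T\in\mathcal T_l\Big]. \tag{15}$$

Write $B=B_j$ and $N=N_l$. Put $H:=(B^{1/2}NB^{1/2})^{1/2}$ and $A:=H^{1/2}B^{-1/2}$. Then

$$ABA^\top=A^{-\top}NA^{-1}=H,\qquad\|H\|_F^2=\langle N,B\rangle .$$

Define $\alpha_x:=A(C_x:B)A^\top$ and $\beta_T:=A^{-\top}(Y_T:N)A^{-1}$. Both lie between $0$ and $H$, so their Frobenius norms are at most $\|H\|_F$. Both have conditional mean $\varepsilon H$. Also,

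$$\langle\alpha_x,\beta_T\rangle=\langle C_x:B,\ Y_T:N\rangle\le\langle C_x,Y_T\rangle .$$

Regularity gives $|\mathbb E_{jl}[(G-p_{jl})a(X)b(T)]|\le4\delta$ for all $\pm1$-valued functions $a,b$. By Grothendieck's inequality, replacing products of signs by inner products of vectors in the unit ball of a real Hilbert space costs a factor less than $2$ (see Alon & Naor, 2006). Therefore

$$\mathbb E_{jl}\big[G\langle C_X,Y_T\rangle\big]\ge\mathbb E_{jl}\big[G\langle\alpha_X,\beta_T\rangle\big]\ge(p_{jl}\varepsilon^2-8\delta)\|H\|_F^2\ge\frac{\varepsilon^3}2\langle N,B\rangle .$$

Multiplying by $|\mathcal X_j|\ge2\varepsilon^{-3}$ proves (15).

**Step 4: splitting a test.** Fix $T\in\mathcal T_l$, and write $Y=Y_T$ and $N=N_l$. Decompose $u_i=u_i'+u_i''$ with

$$u_i':=N(N+Y)^{-1}u_i,\qquad u_i'':=Y(N+Y)^{-1}u_i .$$

By (12), $z_i^\top Yz_i\le d$. Cauchy–Schwarz in the inner product defined by $Y$ gives

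$$(u_i''^\top z_i)^2\le d\,u_i^\top(N+Y)^{-1}Y(N+Y)^{-1}u_i\le d\,u_i^\top(N+Y)^{-1}u_i .$$

Summing over $i$ and using Lemma 3,

$$\mathbb E\sum_i(u_i''^\top z_i)^2\le d\,\mathbb E\operatorname{tr}\big(Y(N+Y)^{-1}\big)=\varepsilon d^2. \tag{16}$$

Now let $Y_x':=\sum_{i:\,x_i=x}u_i'u_i'^\top$. Since $Y^{-1}\preceq(Y:N)^{-1}$,

$$\sum_xY_x'=(Y:N)\,Y^{-1}\,(Y:N)\preceq Y:N,$$

and this lies below both $Y$ and $N$.

A prompt $x\in S_T$ outside the good pairs contributes at most $\langle Y,J_x\rangle\le d$ to $\sum_i(u_i'^\top z_i)^2$. For a good pair $(j,l)$, (14) bounds the total contribution of $S_T\cap\mathcal X_j$ by

$$\sum_{x\in S_T\cap\mathcal X_j}\langle Y_x',B_j+C_x\rangle\le\langle N_l,B_j\rangle+\sum_{x\in S_T\cap\mathcal X_j}\langle Y,C_x\rangle .$$

Taking expectations and using (13) and (15),

$$\mathbb E\sum_i(u_i'^\top z_i)^2\le d\,(2\varepsilon m+2\kappa\varepsilon^{-3})+2\,\mathbb E\operatorname{pen}(T,w). \tag{17}$$

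The expected gain is at most twice the sum of (16) and (17). Since $\operatorname{pen}(T,w')=4\operatorname{pen}(T,w)$, the lemma follows. $\square$

### E.3 Completion of the proofs

*Proof of Theorem 7.* Lemma 10, the minimax theorem and (11) give one sampler with

$$Q(S,\pi)\le16\varepsilon d^2+64\varepsilon dm+32\kappa\varepsilon^{-3}d\qquad\text{for every }S .$$

Take $K_\varepsilon=32\kappa\varepsilon^{-3}$. For the quantitative form, let $\varepsilon$ be a sufficiently large constant multiple of $(\log^*d)^{-1/9}$. If $\varepsilon<1$, the tower bound gives $K_\varepsilon\le\varepsilon d$. Otherwise (2) suffices. $\square$

*Proof of Corollary 8.* Give prompt $x\in[m]$ the responses $\pm v_{(x,t)}$ for $(x,t)\in E$ and $\pm\eta e_j$ for $j\in[d]$. Pad with zero vectors to obtain a common response set. Let $S_t$ be the neighborhood of the right vertex $t$, and let $r_t:=|S_t|$.

For each nonempty $S_t$, Lemma 1 applies with the vectors $u_{(x,t)}$ and $\rho=\eta\max_e\|u_e\|_2$. It gives

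$$r_t^2\le Q(S_t,\pi)\,(P_t+r_t^2\rho^2).$$

Different values of $t$ involve different responses, so $\sum_tP_t\le m$. Sum over $t$, take the infimum over $\pi$, and let $\eta\to0$. This yields $\sum_tr_t^2\le m\,U(d,m)$. Cauchy–Schwarz gives $|E|^2\le m^2U(d,m)$, and Theorem 7 gives the last assertion. $\square$

## F BRADLEY–TERRY BOUNDS

*Proof of Theorem 9, lower bound.* We adapt the two-point argument of Anonymous (2026). Let $\mu$ be the expected prompt frequencies under $\theta=0$. Let $V$ be the covariance of the equal mixture of $\mu$ and the uniform law on $S$. Then $V_\mu\preceq2V$, and $V\succeq cI$ for some $c>0$ independent of $n$ and of the learner.

Some centered feature $y$ in the subpool has $q:=y^\top V^{-1}y\ge Q(S,\pi)$. Set $\Delta:=V^{-1}y/(2\sqrt{nq})$. Then $\Delta^\top V\Delta=1/(4n)$, so $\|\Delta\|_2\le R$ for large $n$.

We have $\operatorname{KL}(\operatorname{Ber}(1/2)\,\|\operatorname{Ber}(\sigma(t)))=\log\cosh(t/2)\le t^2/8$. A response difference at $x$ has second moment $2\Sigma_x$. By the chain rule, the divergence of the transcript under $0$ from that under $\Delta$ is at most

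$$\frac n4\,\Delta^\top V_\mu\Delta\le\frac18 .$$

Pinsker's inequality bounds their total variation distance by $1/4$. The two target scores differ by $\frac12\sqrt{q/n}$. Thresholding at their midpoint shows that one of the two risks is at least $\frac38\cdot\frac q{16n}$. $\square$

*Proof of Theorem 9, upper bound.* Sample prompts independently from any $\mu\in\Delta(S)$ with $V_\mu\succ0$. For each triple $e=(x,a,b)$ of probability $p_e>0$, let $v_e:=\phi(x,a)-\phi(x,b)$. Then $\sum_ep_ev_ev_e^\top=2V_\mu$.

Let $\widehat\ell_e$ be the empirical log-odds of the labels at $e$, clipped to $[-2R-1,2R+1]$, and zero if $e$ is unobserved. Define

$$\widehat\theta:=(2V_\mu)^{-1}\sum_ep_ev_e\widehat\ell_e .$$

This estimator is bounded. Outside an event of probability $o(1/n)$, every $e$ occurs $(1+o(1))np_e$ times.

Given such counts, the $\widehat\ell_e$ are independent. The clipped logit is Lipschitz, and smooth on a neighborhood of $[\sigma(-2R),\sigma(2R)]$. By Taylor's theorem, $\widehat\ell_e$ estimates $\theta^\top v_e$ with bias $O(1/n)$ and variance at most $(1+o(1))/(m_Rnp_e)$, uniformly over $\|\theta\|_2\le R$. Hence every centered feature $y$ satisfies

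$$\mathbb E_\theta\big(y^\top(\widehat\theta-\theta)\big)^2\le\frac1{m_Rn}\sum_ep_e\big(y^\top(2V_\mu)^{-1}v_e\big)^2+o(1/n)=\frac{y^\top V_\mu^{-1}y}{2m_Rn}+o(1/n).$$

Maximize over $y$ and take the infimum over $\mu$. $\square$
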